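\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calerr}{\mathrm{calerr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\pass}{{\downarrow}}
\newcommand{\repair}{\mathsf{repair}}
\newcommand{\cred}{\mathrm{credit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A $T^{2-\sqrt2}$ Upper Bound for Sequential Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
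Forecasts of a binary event are \emph{calibrated} if, for every $p$, the event occurs on about a $p$ fraction of the rounds with forecast $p$. We study the least $\ell_1$ calibration error that a forecaster can guarantee over $T$ rounds against an adaptive adversary. Dagan et al.\ \cite{DDF} showed that the optimal exponent of $T$ is below $2/3$, and later work has placed it between $0.58008$ and $0.60791$ \cite{Noa}.

We prove that expected error $O(T^{2-\sqrt2}(\log T)^{\sqrt2})$ is achievable. Since $2-\sqrt2=0.58578\ldots$, this determines the exponent to within $0.006$. The bound comes from a new strategy for the sign-preservation game, which leaves $O(n^{(1-\beta)^2}s^{\beta})$ signs after $s$ rounds on $n$ cells, for any fixed $\beta\in(1/2,3/4)$. The strategy sends two functions across the board in opposite directions, smoothing them with an operator of order greater than two. Such operators do not preserve positivity. We show that positivity can be restored at no cost, and we prove an $L^q$ dissipation inequality that holds for these operators on nonnegative functions.
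\end{abstract}

\section{Introduction}

A probability forecast cannot be checked against one outcome, but a long run of forecasts can be. Collect the occasions on which the forecast was $p$, and compare $p$ with the frequency of the event on those occasions. A forecaster who passes this test for every $p$ is called \emph{calibrated} \cite{Daw}. Foster and Vohra \cite{FV} discovered that a randomized forecaster can become calibrated on every sequence of outcomes. How quickly this can be done is still unknown.

\paragraph{Sequential calibration}
In each round $t\in[T]$, a forecaster picks $p_t\in[0,1]$ while an adversary picks $y_t\in\{0,1\}$, and then both choices are revealed. The forecaster is charged
\begin{equation}\label{eq:calerr}
\calerr(T):=\sum_{p}\Big|\sum_{t\le T:\,p_t=p}(y_t-p)\Big|.
\end{equation}
Expected error $O(T^{2/3})$ is achievable \cite{FV,Har}, and fair coins force $\Omega(T^{1/2})$. Qiao and Valiant \cite{QV} raised the lower exponent to $0.528$ using a combinatorial \emph{sign-preservation game}. Dagan, Daskalakis, Fishelson, Golowich, Kleinberg and Okoroafor \cite{DDF} showed that a version of this game also yields forecasters. Write $\opt(n,s)$ for its value with $n$ cells and $s$ rounds (Section~\ref{sec:games}). Their main theorem states that $\opt(n,n)=O(n^{1-\eps})$ for some $\eps>0$, and hence that calibration error $O(T^{2/3-\eps/18})$ is achievable.

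Several improvements have followed. Zhang \cite{Zha} obtained an exponent below $2/3$ in polynomial time. Dai and Fishelson \cite{DF} gave the first explicit such exponent, and Chen \cite{Che} improved both the upper and the lower bound. Zou \cite{Zou} and Noarov \cite{Noa} each proved that the minimax error is $T^{\gamma^*+o(1)}$ for a constant $\gamma^*$ determined by $\opt$, and each gave new bounds on $\gamma^*$. Table~\ref{tab:history} lists the exponents. After these results, progress on calibration depends on understanding the game itself.

\begin{question}
How few signs can be left in the sign-preservation game, and hence how small is $\gamma^*$?
\end{question}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
 & Lower exponent & Upper exponent\\
\hline
Foster and Vohra \cite{FV} & $1/2$ & $2/3$\\
Qiao and Valiant \cite{QV} & $0.528$ & \\
Dagan et al.\ \cite{DDF} & $0.54389$ & $2/3-\eps$\\
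Dai and Fishelson \cite{DF} & & $0.66295$\\
Chen \cite{Che} & $0.5548$ & $0.65574$\\
Zou \cite{Zou} & $0.57114$ & $0.63790$\\
Noarov \cite{Noa} & $0.58008$ & $0.60791$\\
This paper & & $2-\sqrt2<0.58579$\\
\hline
\end{tabular}
\caption{Bounds on the calibration exponent $\gamma^*$.}
\label{tab:history}
\end{table}

\paragraph{Our contributions}
Our main result shortens the interval known to contain $\gamma^*$ from length about $0.028$ to less than $0.006$.

\begin{theorem}[Upper bound for calibration]\label{thm:main}
For every $T\ge3$ there is a randomized forecaster whose expected calibration error against every adaptive adversary is
\[
O\big(T^{2-\sqrt2}\,(\log T)^{\sqrt2}\big).
\]
In particular, $\gamma^*\le2-\sqrt2$.
\end{theorem}

Our forecaster is obtained from the minimax theorem. However, Noarov \cite{Noa} gives an anytime forecaster, running in logarithmic time per round, whose error is $T^{\gamma^*+o(1)}$ whatever the value of $\gamma^*$. By Theorem~\ref{thm:main}, that forecaster has error $O(T^{0.5858})$. We do not determine $\gamma^*$ exactly.

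The improvement comes from a new strategy for the game.

\begin{theorem}[Upper bound for sign preservation]\label{thm:spr}
For every $\beta\in(1/2,3/4)$ there is a constant $C_\beta$ such that for all $n,s\ge1$,
\[
\opt(n,s)\le C_\beta\, n^{(1-\beta)^2}s^{\beta}.
\]
In particular, $\opt(n,n)=O(n^{3/4+\eps})$ for every $\eps>0$.
\end{theorem}

For comparison, Zou proves $\opt(n,n)=O(n^{0.884})$. His inequality $\opt(n,s)\le 2n^{2\gamma^*-1}s^{\gamma^*}$, combined with Noarov's bound on $\gamma^*$, gives $O(n^{0.824})$.

The proofs of both theorems are self-contained. The strategies of \cite{DDF,DF,Che} split the board recursively. Ours is analytic, and rests on an inequality (Lemma~\ref{lem:key}) for operators of fractional order between $2$ and $4$. It lies between two known facts. For order at most $2$, there is the classical $L^q$ contractivity of Markov semigroups. For order $4$, Langer and Maz'ya \cite{LM} showed that the fourth derivative is $L^q$-dissipative on nonnegative functions when $3/2\le q\le3$; see also Bernis's inequalities for thin-film equations \cite{Ber}. The passage from the game to a forecaster is not new. It follows Zou \cite[Sections~4.2 and~5]{Zou}, who builds on \cite{DDF,DF,Che}, and we include a proof for completeness.

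\section{Preliminaries}

\subsection{Online prediction and the $\ell_1$ calibration error}\label{sec:model}

The forecaster knows $T$ and predicts from a finite set $P\subset[0,1]$ fixed in advance. Both players may randomize, and in round $t$ both may use the history $H_t=(p_i,y_i)_{i<t}$. Neither sees the other's current move.

This is a finite zero-sum game. By the minimax theorem, it suffices to fix an arbitrary mixed strategy of the adversary and find a reply with small expected error, as in Hart's proof of the $T^{2/3}$ bound \cite{Har}. Such a reply can use the conditional mean $e_t:=\Pr[y_t=1\mid H_t]$ when choosing $p_t$. We therefore assume from now on that the forecaster sees $e_t$.

\subsection{Sign-preservation games}\label{sec:games}

The game of \emph{sign preservation with reuse} \cite{DDF} is played on $n$ cells in a row, initially empty, for at most $s$ rounds. In each round the \emph{pointer} either stops or requests an empty cell. The \emph{labeler} may erase any pluses to the right of that cell and any minuses to its left, and then writes $+$ or $-$ in the cell. The pointer maximizes, and the labeler minimizes, the number of signs left at the end. The value of the game is $\opt(n,s)$.

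We work with a more general game, which is essentially that of \cite[Section~4.2]{Zou}. In \emph{sign preservation with passes}, the pointer makes at most $s$ requests $i_1,i_2,\ldots\in[n]$, with repetitions allowed. The labeler answers each request at once with $+$, $-$, or a \emph{pass} $\pass$. At the end, request $t$ is \emph{right-protected} if $i_{t'}\ge i_t$ for all $t'>t$, and \emph{left-protected} if $i_{t'}\le i_t$ for all $t'>t$. The labeler is scored by two counts:
\begin{itemize}
\item $K$ is the number of right-protected requests answered $+$, plus the number of left-protected requests answered $-$.
\item $D$ is the number of cells at which some right- or left-protected request was answered $\pass$.
\end{itemize}
Both of our theorems follow from the next one, which is proved in Section~\ref{sec:labeler}.

\begin{theorem}\label{thm:passes}
For every $\beta\in(1/2,3/4)$ there is a constant $C_\beta$ with the following property. For all integers $n,s\ge1$ and every real $B\ge1$, some deterministic labeler guarantees
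\[
K+BD\le C_\beta\, n^{(1-\beta)^2}B^{1-\beta}s^{\beta}
\]
on every sequence of at most $s$ requests in $[n]$.
\end{theorem}

\section{Overview of Theorem~\ref{thm:spr}: the labeler's strategy}\label{sec:overview}

This section is informal, and no proof depends on it.

Above each cell we place a copy of an interval $(0,N)$ of \emph{heights}. A nonnegative function $u$ of the height starts at the left end of the board and travels to the right. Between cells it is smoothed at unit scale. At each cell it is set to zero on those heights that the labeler has deleted there. A second function $v$ travels from right to left through the same deletions. The smoothing operator is self-adjoint, so the overlap $Z=\int uv$ has the same value at every cell. We normalize $Z$ to be of order $1$ at the start.

\paragraph{Paying for signs}
Suppose that smoothing never increases $\int u^q$, where $1\le q<2$. When a cell is requested, the labeler looks for a stretch of heights, of about unit length, on which $u\gtrsim\rho\gtrsim v$ or $v\gtrsim\rho\gtrsim u$. In the first case it deletes enough of the stretch to lower $\int u^q$ by about $\rho^q$, and writes $+$. In the second case it does the same for $v$, and writes $-$. Either way $Z$ falls by $O(\rho^2)$, so the labeler can afford $\rho\approx s^{-1/2}$.

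While a plus survives, nothing to its left changes. Hence $u$ still loses $\rho^q$ of its mass at that cell when the game ends. The initial mass is at most $N^{1-q/2}$, so the number of surviving signs is at most about
\begin{equation}\label{eq:heuristic}
N^{1-q/2}\,s^{q/2}.
\end{equation}

\paragraph{A first attempt}
We want $N$ to be small, but it must be large enough that $u$ crosses an empty board without leaking out of $(0,N)$. If we smooth by local averaging, then $n$ steps spread $u$ over distance $\sqrt n$. So $N=\sqrt n$, and we may take $q=1$. Then \eqref{eq:heuristic} becomes $n^{1/4}s^{1/2}$, which corresponds to the calibration exponent $3/5$.

\paragraph{Smoothing of higher order}
A smoothing operator of order $r>2$ spreads $u$ over distance only $n^{1/r}$. Its kernel takes negative values, and this causes two difficulties.

First, $u$ can become negative. We only need $u\ge0$ to the left of the current request and $v\ge0$ to its right. When the request moves one cell to the right, we delete the heights at which the new $u$ would be negative. Since $v\ge0$ there, this can only \emph{increase} $Z$. It may make $v$ negative further to the left, but the same repair handles that if the pointer returns. This is Lemma~\ref{lem:repair}.

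Second, smoothing can increase $\int u^q$. We prove that this does not happen for nonnegative functions when $q=2-2/r$. The exponent is suggested by the profile $u(z)=z^{r/2}$ that the operator produces next to a deleted region. Accordingly, the proof compares $u^{2/r}$ with its tangent lines (Section~\ref{sec:inequality}). Putting $\beta=q/2$ and $N=n^{1/r}=n^{1-\beta}$ in \eqref{eq:heuristic} gives Theorem~\ref{thm:spr}.

\section{Upper Bounding Calibration Error Using Sign Preservation}\label{sec:reduction}

In this section we deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:passes}.

\paragraph{Setup for Algorithm~\ref{alg:forecaster}}
Let $L:=\ln T\ge1$ and $J:=\lceil\frac12\log_2T\rceil$. \emph{Level} $j\in\{0,\ldots,J\}$ divides $[0,1]$ into cells $[iw,(i+1)w)$ of width $w=2^{-j}$, for $0\le i<2^j$, with the point $1$ added to the last cell. Each cell has two \emph{accounts}, labeled $+$ and $-$. Their \emph{reports} are
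\[
\max\{0,(i-1)w\}\qquad\text{and}\qquad\min\{1,(i+2)w\},
\]
respectively. To \emph{use} an account in round $t$ is to predict its report $p$ and add $y_t-p$ to its \emph{balance} $X$, which starts at zero. There are at most $8\sqrt T$ accounts. By the triangle inequality, $\calerr(T)$ is at most the sum of their final absolute balances.

Each level runs three games of sign preservation with passes, one for each residue of $i$ modulo $3$. For $j<J$, each game uses the labeler of Theorem~\ref{thm:passes} with
\[
\beta=2-\sqrt2,\qquad n=2^j,\qquad s=T,\qquad B=4^jL.
\]
At level $J$, the labelers always answer $+$. Let $K_j$ and $D_j$ be the totals of $K$ and $D$ over the three games of level $j$.

\begin{algorithm}[h]
\caption{Round $t$ of the forecaster, given $e_t$}\label{alg:forecaster}
\begin{algorithmic}[1]
\If{some account has ($X>1$ and $e_t\le p-w$) or ($X<-1$ and $e_t\ge p+w$)}
\State use the first such account in a fixed order \Comment{a \emph{correction}}
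\Else
\For{$j=0,1,\ldots,J$}
\State let $i$ be the index of the level-$j$ cell containing $e_t$
\State request $i$ in the level-$j$ game of residue $i\bmod 3$
\If{the answer is a sign}
\State use the cell's account with that label, and end the round \Comment{a \emph{placement}}
\EndIf
\EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{Proof overview}
A balance can stay above $1$ only if all later placements occur to the right of its cell or close to it, since otherwise it would be corrected. The requests that built up this balance are therefore right-protected. Negative balances are symmetric. The drift in a balance is charged to $K_j$. The noise in it, which is $O(L/w)$, is charged to a pass at the level above. The result is the following lemma, proved in Appendix~\ref{app:reduction}.

\begin{lemma}\label{lem:reduction}
With probability at least $1-16T^{-5}$, Algorithm~\ref{alg:forecaster} satisfies
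\[
\calerr(T)\le 11\sqrt T+2L+8\sum_{j=0}^{J-1}2^{-j}\big(K_j+4^jL\,D_j\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta:=1-\beta=\sqrt2-1$, so that $\theta^2+2\theta=1$. For each $j<J$, Theorem~\ref{thm:passes} gives
\[
2^{-j}\big(K_j+4^jL\,D_j\big)\le 3C_\beta\,2^{j(\theta^2+2\theta-1)}L^{\theta}T^{\beta}=3C_\beta L^\theta T^\beta .
\]
There are $J=O(L)$ such levels, and $\calerr(T)\le T$ always. By Lemma~\ref{lem:reduction}, the expected error is $O(L^{1+\theta}T^\beta)$. This holds against every mixed strategy of the adversary, so the theorem follows as explained in Section~\ref{sec:model}.
\end{proof}

\section{An Upper Bound for the Sign-Preservation Game}\label{sec:labeler}

Before proving Theorem~\ref{thm:passes}, we note that it contains Theorem~\ref{thm:spr}.

\begin{proof}[Proof of Theorem~\ref{thm:spr}]
Run the labeler of Theorem~\ref{thm:passes} with $B=1$. Write $+$ whenever it passes, and erase every sign that may be erased. A remaining plus comes from a right-protected request and a remaining minus from a left-protected one. The remaining signs occupy distinct cells, so there are at most $K+D$ of them. For the last claim, take $\beta$ close to $1/2$.
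\end{proof}

\begin{remark}
The constant can be removed. Zou \cite[Section~3.1]{Zou} defines a function $U$ with $U\le\opt\le2U$ and $U(nn',ss')\ge U(n,s)U(n',s')$. Applying Theorem~\ref{thm:spr} to $(n^k,s^k)$ and taking $k$-th roots gives $\opt(n,s)\le2n^{(1-\beta)^2}s^\beta$. Letting $\beta\downarrow1/2$ gives $\opt(n,n)\le2n^{3/4}$.
\end{remark}

\subsection{The smoothing operators}

Fix $\beta\in(1/2,3/4)$ and set
\begin{equation}\label{eq:params}
r:=\frac1{1-\beta}\in(2,4),\qquad q:=2\beta=2-\frac2r\in\Big(1,\frac32\Big),\qquad N:=n^{1/r}\ge1.
\end{equation}
Constants below depend only on $\beta$. Functions on $(0,N)$ are extended by zero, and $\ip\cdot\cdot$ is the inner product of $L^2(\BR)$. Functions in the Sobolev space $H^1(\BR)$ are taken to be continuous. With $\Delta_hf(z):=f(z+h)-f(z)$, define for $f,g\in H^1(\BR)$
\begin{equation}\label{eq:Q}
Q(f,g):=\int_1^\infty\Big(h^2\ip{f'}{g'}-\ip{\Delta_hf}{\Delta_hg}\Big)\frac{dh}{h^{1+r}},
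\qquad \En(f,g):=\ip fg+Q(f,g).
\end{equation}
The two terms of $Q$ nearly cancel on slowly varying functions, which is why $Q$ has order $r$ at large scales.

Since $\|\Delta_hf\|_2\le\min\{h\|f'\|_2,\,2\|f\|_2\}$, we have
\[
\max\Big\{0,\ \frac{\|f'\|_2^2}{r-2}-\frac4r\|f\|_2^2\Big\}\le Q(f,f)\le\frac{\|f'\|_2^2}{r-2}.
\]
Hence $\En$ is an inner product equivalent to that of $H^1(\BR)$. For an open set $\Omega\subseteq(0,N)$, let $H(\Omega)$ be the closed subspace of functions in $H^1(\BR)$ that vanish outside $\Omega$. For $f\in L^2(0,N)$, let $R_\Omega f$ be the unique element of $H(\Omega)$ such that
\begin{equation}\label{eq:R}
\En(R_\Omega f,\psi)=\ip f\psi\qquad\text{for all }\psi\in H(\Omega).
\end{equation}
The linear operator $R_\Omega$ is self-adjoint, because $\ip f{R_\Omega g}=\En(R_\Omega f,R_\Omega g)$.

We need three facts about these operators. The first two are short variational arguments, given in Appendix~\ref{app:variational}. The third is proved in Section~\ref{sec:inequality}.

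\begin{lemma}[Starting function]\label{lem:start}
There is a constant $c_0>0$ such that for every $n$ there exist $\lambda\ge1$ and a nonnegative $\phi\in H((0,N))$ with
\[
\|\phi\|_2=1,\qquad R_{\{\phi>0\}}\phi=\phi/\lambda,\qquad \lambda^{-(n+1)}\ge c_0.
\]
\end{lemma}

\begin{lemma}[Repair]\label{lem:repair}
For every open $\Omega\subseteq(0,N)$ and $f\in L^2(0,N)$ there is an open set $\Omega'=\repair(\Omega,f)\subseteq\Omega$ such that $R_{\Omega'}f\ge0$, and
\[
\ip{R_{\Omega'}f}{g}\ge\ip{R_\Omega f}{g}\qquad\text{for every $g\in L^2(0,N)$ with }R_\Omega g\ge0 .
\]
\end{lemma}

\begin{lemma}[Dissipation]\label{lem:dissipation}
There is a constant $\eta\in(0,1/8]$ such that the following holds whenever $f\ge0$ and $u:=R_\Omega f\ge0$.
\begin{enumerate}
\item[(a)] $\int u^q\le\int f^q$.
\item[(b)] If $\rho>0$, and $u(z_1)\le\rho/2$ and $u(z_2)\ge\rho$ at points with $|z_1-z_2|\le\eta$, then $\int u^q\le\int f^q-\rho^q/32$.
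\end{enumerate}
\end{lemma}

\subsection{The strategy}

If $s<BN$, the labeler always answers $+$. Then $D=0$ and $K\le s\le(BN)^{1-\beta}s^\beta$, which is the bound of Theorem~\ref{thm:passes} because $N^{1-\beta}=n^{(1-\beta)^2}$. From now on assume $BN\le s$, and set
\begin{equation}\label{eq:rho}
\rho:=\sqrt{\frac{c_0B}{5s}},\qquad \mu:=\frac{\eta\,\rho^q}{16B}.
\end{equation}

\paragraph{The state}
The labeler stores a \emph{head} position $x\in[n]$, a measurable set $A_i\subseteq(0,N)$ of live heights for each cell $i\in[n]$, and open sets $\Omega_0,\ldots,\Omega_n\subseteq(0,N)$. We think of $\Omega_i$ as lying between cells $i$ and $i+1$. The state defines functions
\begin{equation}\label{eq:uv}
\begin{aligned}
u_1&:=R_{\Omega_0}\phi, &\qquad u_{i+1}&:=R_{\Omega_i}(\one_{A_i}u_i),\\
v_n&:=R_{\Omega_n}\phi, & v_i&:=R_{\Omega_i}(\one_{A_{i+1}}v_{i+1})
\end{aligned}
\qquad(1\le i<n).
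\end{equation}
These symbols always refer to the current state. Note that $u_i$ depends only on sets strictly to the left of cell $i$, and $v_i$ only on sets strictly to its right. By self-adjointness, the \emph{overlap}
\[
Z:=\int_{A_i}u_iv_i
\]
does not depend on $i$. Algorithm~\ref{alg:labeler} gives the strategy. For definiteness, the subset deleted from $S_+$ or $S_-$ is its part below the least threshold that gives the required integral.

\begin{algorithm}[h]
\caption{The labeler for Theorem~\ref{thm:passes}}\label{alg:labeler}
\begin{algorithmic}[1]
\State $x\gets1$; \ $A_i\gets(0,N)$ for all $i$; \ $\Omega_i\gets\{\phi>0\}$ for all $i$
\For{each request $i$}
\While{$x<i$}
\State $\Omega_x\gets\repair(\Omega_x,\one_{A_x}u_x)$; \ $x\gets x+1$
\EndWhile
\While{$x>i$}
\State $\Omega_{x-1}\gets\repair(\Omega_{x-1},\one_{A_x}v_x)$; \ $x\gets x-1$
\EndWhile
\State $S_+\gets A_x\cap\{u_x\ge\rho/2,\ v_x\le\rho\}$; \ $S_-\gets A_x\cap\{v_x\ge\rho/2,\ u_x\le\rho\}$
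\If{$\int_{S_+}u_x^q\ge\mu$}
\State delete from $A_x$ a set $S\subseteq S_+$ with $\int_Su_x^q=\mu$, and answer $+$
\ElsIf{$\int_{S_-}v_x^q\ge\mu$}
\State delete from $A_x$ a set $S\subseteq S_-$ with $\int_Sv_x^q=\mu$, and answer $-$
\Else
\State answer $\pass$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Lemmas for the analysis}

\begin{lemma}\label{lem:invariant}
After every move of the head and every answer, $u_i\ge0$ for all $i\le x$, $v_i\ge0$ for all $i\ge x$, and $Z\ge4c_0/5$.
\end{lemma}

\begin{proof}
Initially $u_i=\lambda^{-i}\phi$ and $v_i=\lambda^{-(n+1-i)}\phi$. These are nonnegative, and $Z=\lambda^{-(n+1)}\ge c_0$.

Consider a move from $x$ to $x+1$. Put $f=\one_{A_x}u_x$ and $g=\one_{A_{x+1}}v_{x+1}$. Before the move, $Z=\ip{R_{\Omega_x}f}{g}$ and $R_{\Omega_x}g=v_x\ge0$. Changing $\Omega_x$ does not affect $u_1,\ldots,u_x$ or $v_{x+1},\ldots,v_n$. By Lemma~\ref{lem:repair}, the new $u_{x+1}$ is nonnegative and $Z$ does not decrease. A move to the left is symmetric.

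A deletion from $A_x$ does not affect $u_1,\ldots,u_x$ or $v_x,\ldots,v_n$. On $S_+$ we have $u_xv_x\le\rho\,(\rho/2)^{1-q}u_x^q\le2\rho^{2-q}u_x^q$. Therefore
\begin{equation}\label{eq:cost}
S\subseteq S_+\ \text{ and }\ \int_Su_x^q\le\mu\qquad\Longrightarrow\qquad\int_Su_xv_x\le2\rho^{2-q}\mu\le\rho^2/B,
\end{equation}
and likewise for $S_-$ and $v_x$. So the at most $s$ deletions lower $Z$ by at most $s\rho^2/B=c_0/5$ in total.
\end{proof}

For $i\le x$, define the \emph{plus credit} of cell $i$ as the mass that $u$ loses there:
\[
\cred^+_i:=\int_{A_{i-1}}u_{i-1}^q-\int_{A_i}u_i^q,\qquad\text{where }A_0:=(0,N),\ u_0:=\phi .
\]
For $i\ge x$, define $\cred^-_i:=\int_{A_{i+1}}v_{i+1}^q-\int_{A_i}v_i^q$, where $A_{n+1}:=(0,N)$ and $v_{n+1}:=\phi$. We can split the plus credit into a loss from smoothing and a loss from deletion:
\begin{equation}\label{eq:split}
\cred^+_i=\Big(\int_{A_{i-1}}u_{i-1}^q-\int u_i^q\Big)+\int_{\BR\setminus A_i}u_i^q .
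\end{equation}
Both terms are nonnegative, by Lemmas~\ref{lem:invariant} and~\ref{lem:dissipation}(a). The credits telescope, so H\"older's inequality gives
\begin{equation}\label{eq:budget}
\sum_{i\le x}\cred^+_i\le\int\phi^q\le N^{1-q/2}=N^{1-\beta}.
\end{equation}
The same statements hold for the minus credits.

\begin{lemma}\label{lem:pass}
Whenever the labeler passes, $\cred^+_x\ge B\mu$ and $\cred^-_x\ge B\mu$.
\end{lemma}

\begin{proof}
Write $u=u_x$, $v=v_x$ and $A=A_x$. By the definition of $S_\pm$,
\begin{equation}\label{eq:cover}
A\cap\{\min(u,v)<\rho\}\cap\{\max(u,v)\ge\rho/2\}\subseteq S_+\cup S_-.
\end{equation}
Since the labeler passes, $\int_{S_+}u^q<\mu$ and $\int_{S_-}v^q<\mu$. In particular, each of $S_+,S_-$ has measure at most $\mu(2/\rho)^q\le\eta/4$.

Suppose that $\min(u,v)<\rho$ everywhere. Then \eqref{eq:cover} and \eqref{eq:cost} give
\[
Z\le\frac{\rho^2N}{4}+\frac{2\rho^2}{B}\le3\rho^2N\le\frac{3c_0}5,
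\]
where the last step uses $BN\le s$. This contradicts Lemma~\ref{lem:invariant}. Since $u$ and $v$ are continuous and compactly supported, there is therefore a least $z_0$ with $\min(u(z_0),v(z_0))\ge\rho$. Let $I:=[z_0-\eta,z_0)$.

If $u\le\rho/2$ somewhere on $I$, then by Lemma~\ref{lem:dissipation}(b) the first term of \eqref{eq:split} is at least $\rho^q/32\ge B\mu$. Otherwise $u>\rho/2$ on $I$. Then $A\cap I\subseteq S_+\cup S_-$ by \eqref{eq:cover}, so $I\setminus A$ has measure at least $\eta/2$. The second term of \eqref{eq:split} is then at least $(\eta/2)(\rho/2)^q\ge B\mu$. This bounds $\cred^+_x$. Exchanging $u$ and $v$ bounds $\cred^-_x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:passes}}

\begin{proof}
Let $i$ be a cell that receives a right-protected request. Consider the time from the head's arrival at $i$ for the first such request until the end of the game. The head never goes to the left of $i$ during this time. So $\Omega_0,\ldots,\Omega_{i-1}$ and $A_1,\ldots,A_{i-1}$ do not change, and neither do $u_{i-1}$ and $u_i$. The set $A_i$ can only shrink. Hence $\cred^+_i$ is defined, nonnegative and nondecreasing throughout.

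During this time, every answer $+$ at $i$ raises $\cred^+_i$ by exactly $\mu$. After a pass at $i$, it is at least $B\mu$ by Lemma~\ref{lem:pass}. Apply \eqref{eq:budget} to the final state. It shows that at most $N^{1-\beta}/\mu$ right-protected requests were answered $+$, and that at most $N^{1-\beta}/(B\mu)$ cells had a right-protected request answered $\pass$. The minus credits give the same bounds for left-protected requests. By \eqref{eq:rho},
\[
K+BD\le\frac{4N^{1-\beta}}{\mu}=\frac{64}{\eta}\Big(\frac5{c_0}\Big)^{\beta}N^{1-\beta}B^{1-\beta}s^\beta .
\]
Since $N^{1-\beta}=n^{(1-\beta)^2}$, this proves the theorem.
\end{proof}

\section{A Dissipation Inequality of Order Greater than Two}\label{sec:inequality}

It remains to prove Lemma~\ref{lem:dissipation}. The main step says that $Q(u,u^{q-1})\ge0$ for $u\ge0$, with a surplus wherever $u$ is steep. We shift $u$ by $\eps$ so that the second argument lies in $H^1$.

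\begin{lemma}\label{lem:key}
There is a constant $\Lambda\ge1$ with the following property. Let $u\in H^1(\BR)$ be nonnegative and compactly supported, let $\eps>0$, and put $\psi:=(u+\eps)^{q-1}-\eps^{q-1}$. Then
\[
Q(u,\psi)\ge\frac18\int_{\{|u'|\ge\Lambda(u+\eps)\}}(u+\eps)^{q-2}\,(u')^2 .
\]
\end{lemma}

We reduce this to an inequality in one variable. Let $\kappa:=r/2-1\in(0,1)$, so that $r=2+2\kappa$ and $q-1=\kappa/(1+\kappa)$. For $y,t,\ell>0$ define
\[
m(y):=\frac{(1+y)^\kappa-(1-y)_+^\kappa}{y},\qquad
W(t):=\int_1^\infty\frac{(h-t)_+}{h^{1+r}}\,dh,\qquad
\Theta(\ell):=\int_0^\infty m(t/\ell)\,W(t)\,dt .
\]

\begin{lemma}\label{lem:theta}
We have $\Theta(\ell)\le1/2$ for all $\ell>0$, and $\Theta(\ell)\to0$ as $\ell\to0$.
\end{lemma}

\begin{proof}
For $\tau>0$, substitute $y=1/t$, and then shift $t$ by one in the subtracted term:
\[
\int_{1/\tau}^\infty m(y)\,y^{1-r}\,dy
=\int_0^\tau\Big[\big(t(t+1)\big)^\kappa-\big(t(t-1)_+\big)^\kappa\Big]dt
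=\int_{\tau-1}^{\tau}\big(t_+(t+1)\big)^\kappa dt .
\]
The integral $\int_{\tau-1}^\tau t_+(t+1)\,dt$ equals $\tau^2-1/6$ if $\tau\ge1$, and $\tau^3/3+\tau^2/2$ if $\tau<1$. In both cases it is at most $\tau^2$. Since $\kappa<1$, Jensen's inequality on the unit interval $[\tau-1,\tau]$ gives
\begin{equation}\label{eq:tail}
\int_{1/\tau}^\infty m(y)\,y^{1-r}\,dy\le\tau^{2\kappa}=\tau^{r-2}.
\end{equation}
Substituting $h=t\xi$ shows that $W(t)=t^{1-r}\int_1^\infty(\xi-1)\,\xi^{-1-r}\,\one[t\ge1/\xi]\,d\xi$. By Tonelli's theorem, the substitution $t=\ell y$, and \eqref{eq:tail} with $\tau=\ell\xi$,
\[
\Theta(\ell)=\int_1^\infty\frac{\xi-1}{\xi^{1+r}}\;\ell^{\,2-r}\int_{1/(\ell\xi)}^\infty m(y)\,y^{1-r}\,dy\,d\xi
\le\int_1^\infty\frac{\xi-1}{\xi^3}\,d\xi=\frac12 .
\]
Finally, $0\le m\le2$, $m(y)\to0$ as $y\to\infty$, and $\int_0^\infty W=1/(4\kappa)$ is finite. The second claim follows by dominated convergence.
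\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $g:=(u+\eps)^{1/(1+\kappa)}$, a positive absolutely continuous function. Up to additive constants, $u=g^{1+\kappa}$ and $\psi=g^\kappa$. Since $\int_1^\infty h^{1-r}dh=1/(2\kappa)$, the definition \eqref{eq:Q} reads
\begin{equation}\label{eq:local}
Q(u,\psi)=\frac{1+\kappa}2\int g^{2\kappa-1}(g')^2\;-\;Y,
\qquad Y:=\int_1^\infty\ip{\Delta_hu}{\Delta_h\psi}\frac{dh}{h^{1+r}} .
\end{equation}
We bound $Y$ by the integral of a function of $g(z)$ and $g'(z)$ alone. All integrands in Steps 1--3 are nonnegative, so the order of integration may be changed freely.

\paragraph{Step 1: decomposition into pairs of levels}
For $0<a<b$ let
\[
\omega(a,b):=\kappa(1+\kappa)\big(a^\kappa b^{\kappa-1}+a^{\kappa-1}b^\kappa\big)=(1+\kappa)\,(\partial_a+\partial_b)(ab)^\kappa .
\]
For $0<g_1\le g_2$, writing each factor as the integral of its derivative gives
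\[
(g_2^{1+\kappa}-g_1^{1+\kappa})(g_2^\kappa-g_1^\kappa)=\iint_{g_1\le a<b\le g_2}\omega(a,b)\,da\,db .
\]
Let $M_h(a,b)$ be the measure of the set of $z$ for which one of $g(z),g(z+h)$ is at most $a$ and the other is at least $b$. Then
\begin{equation}\label{eq:levels}
\ip{\Delta_hu}{\Delta_h\psi}=\iint_{0<a<b}\omega(a,b)\,M_h(a,b)\,da\,db .
\end{equation}

\paragraph{Step 2: counting crossings}
Fix $a<b$ and put $\delta:=b-a$. Call a bounded component $I$ of the open set $\{a<g<b\}$ a \emph{crossing} if $g$ equals $a$ at one end of $I$ and $b$ at the other. If $z$ is counted in $M_h(a,b)$, then $[z,z+h]$ contains a crossing. For a given crossing $I$, the set of $z$ with $I\subseteq[z,z+h]$ has measure $(h-|I|)_+$. Moreover $\int_I|g'|\ge\delta$, so $h-|I|\le\int_I(h|g'|/\delta-1)$. The crossings are disjoint, and hence
\[
M_h(a,b)\le\int_{\{a<g<b\}}\Big(\frac{h|g'(z)|}{\delta}-1\Big)_+dz .
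\]
Integrating over $h$ gives
\begin{equation}\label{eq:crossing}
\int_1^\infty M_h(a,b)\frac{dh}{h^{1+r}}\le\int_{\{a<g<b\}}\frac{|g'(z)|}{\delta}\,W\Big(\frac{\delta}{|g'(z)|}\Big)dz .
\end{equation}
Here and below, points with $g'(z)=0$ contribute zero.

\paragraph{Step 3: integrating over the levels}
Fix $z$ and $\delta$, and write $g=g(z)$. The condition $0<a<g<a+\delta$ says that $(g-\delta)_+<a<g$. The second formula for $\omega$ gives
\[
\int_{(g-\delta)_+}^{g}\omega(a,a+\delta)\,da
=(1+\kappa)\,g^\kappa\big[(g+\delta)^\kappa-(g-\delta)_+^\kappa\big]
=(1+\kappa)\,g^{2\kappa-1}\,\delta\,m(\delta/g).
\]
Combine this with \eqref{eq:levels} and \eqref{eq:crossing}, and substitute $\delta=t|g'|$:
\[
Y\le(1+\kappa)\int g^{2\kappa-1}|g'|\int_0^\infty m\Big(\frac\delta g\Big)W\Big(\frac{\delta}{|g'|}\Big)d\delta\,dz
=(1+\kappa)\int g^{2\kappa-1}(g')^2\;\Theta\Big(\frac g{|g'|}\Big)dz .
\]

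\paragraph{Step 4: conclusion}
We have $g/|g'|=(1+\kappa)(u+\eps)/|u'|$ and $(1+\kappa)^2g^{2\kappa-1}(g')^2=(u+\eps)^{q-2}(u')^2$. So \eqref{eq:local} and Step~3 give
\[
Q(u,\psi)\ge\frac1{1+\kappa}\int(u+\eps)^{q-2}(u')^2\Big[\frac12-\Theta\Big(\frac{(1+\kappa)(u+\eps)}{|u'|}\Big)\Big]dz .
\]
By Lemma~\ref{lem:theta}, the bracket is nonnegative, and we can choose $\Lambda\ge1$ so that $\Theta\le1/4$ on $(0,2/\Lambda]$. The bracket is then at least $1/4$ wherever $|u'|\ge\Lambda(u+\eps)$. Since $1+\kappa<2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dissipation}]
Set $\eta:=1/(8\Lambda)$. For $\eps>0$, the function $\psi_\eps:=(u+\eps)^{q-1}-\eps^{q-1}$ lies in $H(\Omega)$, so \eqref{eq:R} gives $\ip{f-u}{\psi_\eps}=Q(u,\psi_\eps)$. As $\eps\to0$, $\psi_\eps$ tends uniformly to $u^{q-1}$. By convexity of $t\mapsto t^q$,
\begin{equation}\label{eq:convexity}
\int f^q-\int u^q\ge q\,\ip{f-u}{u^{q-1}}=q\lim_{\eps\to0}Q(u,\psi_\eps).
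\end{equation}
Part (a) now follows from Lemma~\ref{lem:key}.

For part (b), continuity gives an interval $I$ of length at most $\eta$ on which $u\le\rho$ and $\int_I|u'|\ge\rho/2$. Let $\eps\le\rho$, and let $G$ be the part of $I$ where $|u'|\ge\Lambda(u+\eps)$. Then $\int_{I\setminus G}|u'|\le2\Lambda\rho\eta=\rho/4$, so $\int_G|u'|\ge\rho/4$. By Cauchy--Schwarz, $\int_G(u')^2\ge\rho^2/(16\eta)\ge\rho^2/2$. On $I$ we also have $(u+\eps)^{q-2}\ge(2\rho)^{q-2}\ge\rho^{q-2}/2$. Lemma~\ref{lem:key} gives $Q(u,\psi_\eps)\ge\rho^q/32$, and \eqref{eq:convexity} completes the proof.
\end{proof}

\appendix

\section{Deferred Proofs for Section~\ref{sec:reduction}}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
We first control the noise. Fix an account of width $w$, a time $t_0\in\{0,\ldots,T-1\}$ and a sign $\sigma\in\{+1,-1\}$. Let $\mathcal T$ be the set of rounds $t>t_0$ in which the account is used. Whether $t\in\mathcal T$ is decided before $y_t$ is drawn. So by Hoeffding's lemma, $\exp\big(\sum_{t\in\mathcal T}(8w\sigma(y_t-e_t)-8w^2)\big)$ has expectation at most $1$. By Markov's inequality,
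\begin{equation}\label{eq:noise}
\sum_{t\in\mathcal T}\sigma(y_t-e_t)\le w|\mathcal T|+L/w
\end{equation}
except with probability $e^{-8L}=T^{-8}$. By a union bound, with probability at least $1-16T^{-5}$ this holds for all accounts, all $t_0$ and both signs. Assume from now on that it does.

Call an account \emph{heavy} if its final balance satisfies $|X_T|>1$. The other accounts contribute at most $8\sqrt T$ in total. Fix a heavy account, with level $j$, cell $i$, width $w$ and report $p$. Let $\sigma$ be the sign of $X_T$, let $t_0$ be the last time with $\sigma X_{t_0}\le1$, and define $\mathcal T$ as above. Then $t_0+1\in\mathcal T$. A balance changes by at most $1$ in a round, so $0<\sigma X_{t_0}\le1$. Round $t_0+1$ is therefore a placement.

\paragraph{The placements in $\mathcal T$ are protected}
Consider any placement round $t>t_0+1$, whichever account it uses. Our account had $\sigma X_{t-1}>1$ and was not eligible for correction, so $\sigma(e_t-p)>-w$. Let $i'$ be the index of the level-$j$ cell containing $e_t$. Since $(i-1)w\le p\le(i+2)w$, we get $i'\ge i-2$ if $\sigma=+1$, and $i'\le i+2$ if $\sigma=-1$. In other words,
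\[
\sigma(i'-i)\ge-2,\qquad\text{and hence also}\qquad\sigma\big(\lfloor i'/2\rfloor-\lfloor i/2\rfloor\big)\ge-1 .
\]
Requests are made only in placement rounds, and requests in the same game are congruent modulo $3$. Therefore, for every placement in $\mathcal T$, its request at level $j$ is right-protected if $\sigma=+1$ and left-protected if $\sigma=-1$. If $j\ge1$, the same holds for its request at level $j-1$, which was answered $\pass$.

Applying this to round $t_0+1$ shows that, if $j\ge1$, the parent cell $\lfloor i/2\rfloor$ is counted in $D_{j-1}$. Each cell is the parent of two cells, and so of four accounts. Hence level $j\ge1$ has at most $4D_{j-1}$ heavy accounts. Level $0$ has at most two.

\paragraph{The size of a heavy balance}
By \eqref{eq:noise},
\[
|X_T|\le1+\frac Lw+\sum_{t\in\mathcal T}\big(\sigma(e_t-p)+w\big).
\]
A correction in $\mathcal T$ has $\sigma(e_t-p)\le-w$, so its term is nonpositive. For placements there are two cases.
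\begin{itemize}
\item The account's label is $\sigma$. Then each placement contributes at most $3w$, because $|e_t-p|\le2w$. Each is also counted in $K_j$, by the previous step.
\item The account's label is $-\sigma$. An account with report $0$ never has a negative balance, and one with report $1$ never has a positive balance. So $p=(i-1)w$ if the label is $+$, and $p=(i+2)w$ if it is $-$. Every placement then has $\sigma(e_t-p)\le-w$, and its term is nonpositive.
\end{itemize}

\paragraph{Summing over accounts}
Allow $1$ for every account, heavy or not. The bounds above give
\[
\calerr(T)\le8\sqrt T+2L+\sum_{j=1}^{J}4D_{j-1}\cdot2^jL+\sum_{j=0}^J3\cdot2^{-j}K_j .
\]
The term $j=J$ of the last sum is at most $3\cdot2^{-J}T\le3\sqrt T$. The remaining terms of the two sums total at most $8\sum_{j<J}2^{-j}(K_j+4^jL\,D_j)$.
\end{proof}

\section{Deferred Proofs for Section~\ref{sec:labeler}}\label{app:variational}

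Both proofs use the following observation. Let $u\in H((0,N))$ be nonnegative, and let $\Omega'=\{u>0\}$. Call $\psi\in H(\Omega')$ a \emph{free direction} for $u$ if its support is a compact subset of $\Omega'$. In that case $u+t\psi\ge0$ for all $t$ of sufficiently small absolute value. Free directions are dense in $H(\Omega')$, because any $\psi\in H(\Omega')$ is the $H^1$-limit of $\mathrm{sign}(\psi)(|\psi|-\eps)_+$ as $\eps\to0$.

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $\lambda$ be the infimum of $\En(\phi,\phi)$ over nonnegative $\phi\in H((0,N))$ with $\|\phi\|_2=1$. Then $\lambda\ge1$. The infimum is attained at some $\phi$, because $H((0,N))$ embeds compactly in $L^2$ and $\En$ is weakly lower semicontinuous. Varying $\phi$ along a free direction $\psi$ gives $\En(\phi,\psi)=\lambda\ip\phi\psi$. By density, this holds for all $\psi\in H(\{\phi>0\})$. That is, $R_{\{\phi>0\}}\phi=\phi/\lambda$.

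To bound $\lambda$, fix a smooth nonnegative $\chi$, compactly supported in $(0,1)$, with $\|\chi\|_2=1$. Let $\chi_N(z):=N^{-1/2}\chi(z/N)$. Rescaling $z$ and $h$ in \eqref{eq:Q} gives
\[
Q(\chi_N,\chi_N)\le CN^{-r},\qquad\text{where}\quad
C:=\int_0^\infty\Big(h^2\|\chi'\|_2^2-\|\Delta_h\chi\|_2^2\Big)\frac{dh}{h^{1+r}} .
\]
The expression in parentheses is nonnegative and $O(h^2)$. It is also $O(h^4)$, by Plancherel's theorem and the inequality $\xi^2-4\sin^2(\xi/2)\le\xi^4/12$. Since $2<r<4$, the constant $C$ is finite. As $N^r=n$, we get $\lambda\le1+C/n$, and so $\lambda^{-(n+1)}\ge e^{-2C}=:c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Let $u$ minimize $\frac12\En(u,u)-\ip fu$ over the closed convex cone of nonnegative functions in $H(\Omega)$, and set $\Omega':=\{u>0\}\subseteq\Omega$. Varying $u$ along free directions gives $\En(u,\psi)=\ip f\psi$ for all $\psi\in H(\Omega')$. So $R_{\Omega'}f=u\ge0$.

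For every nonnegative $\psi\in H(\Omega)$ and $t\ge0$, the function $u+t\psi$ lies in the cone. Hence $\En(u,\psi)\ge\ip f\psi$. If $R_\Omega g\ge0$, we may take $\psi=R_\Omega g$. Using \eqref{eq:R} and self-adjointness,
\[
\ip{R_{\Omega'}f}{g}=\ip ug=\En(u,R_\Omega g)\ge\ip f{R_\Omega g}=\ip{R_\Omega f}{g}.\qedhere
\]
\end{proof}

\end{document}
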